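# Connected Subgraphs Govern the Worst-Case Runtime of Parallel Tempering with Cluster Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering solvers for sparse quadratic unconstrained binary optimization (QUBO) often keep two replicas per temperature and let them trade connected clusters of variables. We determine the worst-case runtime of this algorithm, in random-scan form, on every interaction graph $G$, up to a polynomial. Let $N(G)$ be the number of connected induced subgraphs of $G$. With a suitable temperature ladder, the algorithm solves every QUBO on $G$ with polynomially bounded integer coefficients in expected time $N(G)^{O(1)}$, from every initial state. Conversely, every $G$ carries such an instance on which every ladder needs expected time $\Omega(N(G)^{1/14})$ from some initial state.

We also consider random QUBOs with strong linear terms on bounded-degree graphs without isolated vertices. With high probability, the algorithm solves them exactly in expected polynomial time. The Metropolis algorithm, simulated annealing and classical parallel tempering need time $\exp(n^{\Omega(1)})$ from a uniform start, even with adaptively chosen temperatures. Our polynomials have large degree, and we do not optimize them.

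## 1 Introduction

Parallel tempering runs Metropolis processes at several temperatures and lets neighboring processes exchange their states [Swendsen and Wang, 1986; Geyer, 1991]. On sparse problems it is often combined with the *isoenergetic cluster move* [Houdayer, 2001; Zhu *et al.*, 2015]. This move takes two replicas at the same temperature, selects a connected component of the variables on which they disagree, and flips that component in both. The `borealis` solver uses the combination on sparse instances [Zhu *et al.*, 2020]. It is also a classical baseline for digital and quantum annealers [Aramon *et al.*, 2019; Tasseff *et al.*, 2022].

Paixão, Pérez Heredia, Sudholt and Sutton recently began the runtime analysis of parallel tempering [Paixão *et al.*]. Their benchmark, RuggedLandscape, is a QUBO whose interaction graph is a perfect matching. They proved a polynomial speedup over the Metropolis algorithm for a two-replica variant in which states are copied. They asked what makes parallel tempering effective, and proposed studying many replicas and other landscapes.

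We answer this question for parallel tempering with symmetric exchanges and cluster moves, on all interaction graphs. The answer is one graph parameter: the number $N(G)$ of nonempty vertex sets that induce a connected subgraph.

- **Upper bound (Theorem 5).** Let $f$ be an integer-valued QUBO on $G$ whose values span a range of at most $W$. With a suitable ladder, the expected runtime from every initial state is polynomial in $N(G)$ and $W$. Variables whose best value does not depend on the others can reduce the bound further.
- **Lower bound (Theorem 4).** Every $n$-vertex graph $G$ carries an integer QUBO of range at most $n^2$ on which every ladder needs expected time $\Omega(N(G)^{1/14})$ from some initial state.
- **Random instances (Theorem 3 and Corollary 2).** Consider random QUBOs with strong linear terms on a bounded-degree graph without isolated vertices. With high probability, the algorithm solves them in expected polynomial time. Uniformly initialized algorithms that use only Metropolis updates and exchanges need time $\exp(n^{\Omega(1)})$.

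Dynamic programming over connected sets also runs in time polynomial in $N(G)$. Our result is that a general-purpose heuristic, whose ladder is chosen from size bounds alone, has this power and in the worst case has no more.

The upper bound does not use a mixing time. An entropy argument first shows that the replicas approximately satisfy a few consistency relations. Errors in these relations could grow exponentially along the ladder. We show that cluster moves keep the growth linear, in a metric that remains informative about exponentially unlikely states.

### 1.1 Related Work

Wegener [2005] showed that simulated annealing can beat the Metropolis algorithm on a natural combinatorial problem. Most theory for parallel tempering concerns sampling without cluster moves. Woodard *et al.* [2009a] and Lee and Shen [2023] bound the spectral gap through a partition into modes. Their bounds deteriorate with the number of modes, and our instances can have exponentially many local minima. Son [2026] treats continuous multimodal potentials. Bhatnagar and Randall [2004] and Woodard *et al.* [2009b] showed that tempering is slow when an important mode has little weight at intermediate temperatures. Theorem 4 builds this obstruction inside an arbitrary graph.

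The closest rigorous work on cluster moves is by Cain *et al.* [2023]. They prove runtime lower bounds for maximum independent set that allow such moves. We are not aware of an earlier runtime upper bound that shows a superpolynomial benefit from them.

Cluster moves use the same components as partition crossover [Tinós *et al.*, 2015]. Sudholt [2005] proved that crossover helps evolutionary algorithms on the Ising model on trees. Caputo and Sinclair [2023] analyze other recombination dynamics for the Ising model at high temperature.

Our Lemma 2 combines two known tools: locally stationary distributions [Liu *et al.*, 2024], and the removal of correlations by conditioning [Montanari, 2008; Raghavendra and Tan, 2012].

## 2 Preliminaries

Let $G=(V,E)$ be a graph with $n\ge2$ vertices. A *QUBO on $G$* asks to minimize
$$f(x)=c_0+\sum_{v\in V}c_vx_v+\sum_{uv\in E}q_{uv}x_ux_v,\qquad x\in\{0,1\}^V, \tag{1}$$
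where coefficients may be zero. More generally, $f$ is *local on $G$* if it is a sum of terms that each depend only on a clique of $G$. This includes weighted MaxSAT.

A *connected set* is a nonempty vertex set that induces a connected subgraph, and $N(G)\ge n$ is the number of such sets. We write $\partial U$ for the set of vertices outside $U$ with a neighbor in $U$. If $U$ is connected, then $2^{|\partial U|}\le N(G)$, since any subset of $\partial U$ can be added to it.

The state $x^D$ is obtained from $x$ by flipping the bits in $D$. The components of $G[D]$ are the *clusters* of $D$, or of the pair $(x,x^D)$. A clique meets at most one cluster, so every local $f$ satisfies
$$f(x^D)-f(x)=\sum_{C\text{ cluster of }D}\bigl(f(x^C)-f(x)\bigr). \tag{2}$$
In particular, $f(x^C)+f(y^C)=f(x)+f(y)$ for every cluster $C$ of $(x,y)$.

**Definition 1.** *Let $f$ be local on $G$, let $W\ge1$, and let $M\ge2$ be an integer.*

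- *The function $f$ is $W$-bounded if $\max f-\min f\le W$ and every non-optimal $x$ has $f(x)\ge\min f+1$.*
- *A variable $v$ is forced if, for some $b\in\{0,1\}$, changing $x_v$ from $1-b$ to $b$ always lowers $f$ by at least $1$.*
- *The function $f$ is $M$-thin if there is a set $F$ of forced variables such that every component $I$ of $G-F$ satisfies $N(G[I])<M$ and $2^{|\partial I|}\le M$. These components are called islands.*

Taking $F=\emptyset$ shows that every local function is $(N(G)+1)$-thin.

**Definition 2.** *Fix constants $d\ge1$ and $\sigma\ge1$, and let all degrees of $G$ lie between $1$ and $d$. The random QUBO on $G$ has independent coefficients, with $q_{uv}$ uniform in $[-1,1]$ and $c_v$ uniform in $[-\sigma,\sigma]$.*

We write $\|\cdot\|$ for the $\ell_1$ norm and $\nu(x_S)$ for marginal probabilities. For nonzero vectors, and in fact for any norm,
$$\left\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\right\|\le\frac{2\|u-u'\|}{\|u\|}. \tag{3}$$

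The *tilt* $\theta_t\nu$ of a distribution $\nu$ is the distribution proportional to $\nu e^{-tf}$. We put $\theta=\theta_{1/W}$. If $f$ is $W$-bounded and $|t|\le1/W$, then $\theta_t\nu\le e\nu$, and $\theta_t$ is $6$-Lipschitz by (3).

For a positive distribution $\nu$, we measure the failure of the Markov property across $\partial U$ by
$$\operatorname{dep}_\nu(U)=\sum_x\bigl|\nu(x)-\nu(x_{V\setminus U})\,\nu(x_U\mid x_{\partial U})\bigr|.$$

We use the following two known results.

**Theorem 1** (cf. Liu *et al.*, 2024). *Let $P$ be a finite irreducible Markov chain, reversible with respect to $\Pi$. Run it from any state, making steps at the times of a rate-one Poisson process, and let $\mu_s$ be its law at time $s$. For every $t>0$ there is $s\in(0,t]$ such that $\rho=\mu_s/\Pi$ satisfies*
$$\sum_{\omega,\omega'}\Pi(\omega)P(\omega,\omega')\Bigl(\sqrt{\rho(\omega)}-\sqrt{\rho(\omega')}\Bigr)^2\le\frac{\ln(1/\min\Pi)}{t}.$$

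Indeed, the relative entropy of $\mu_s$ with respect to $\Pi$ starts at no more than $\ln(1/\min\Pi)$. It decreases at a rate of at least twice the left side, because $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$.

**Theorem 2** (Bankevich and Karpov, 2011). *A connected graph on at least two vertices, of which $s$ have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves.*

## 3 Tempering Algorithms for Optimization

A *Metropolis update* of $x$ at inverse temperature $\beta\ge0$ picks $v\in V$ uniformly. It replaces $x$ by $x^v$ with probability $\min\{1,e^{-\beta(f(x^v)-f(x))}\}$.

A *thermal algorithm* keeps a fixed number of replicas, each initially uniform on $\{0,1\}^V$. In each iteration it chooses a replica and an inverse temperature, and then performs a Metropolis update. Its choices may depend on $f$ and on the entire history. This covers the Metropolis algorithm and simulated annealing with any schedule. It also covers classical parallel tempering, where an exchange only reassigns temperatures. It does not cover the copying of states used by Paixão *et al.*

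Algorithm 1 adds cluster moves to classical parallel tempering. Implementations usually perform the three kinds of move in sweeps, and may omit cluster moves at high temperatures. We analyze the random-scan version with cluster moves at all temperatures.

> **Algorithm 1: Parallel Tempering with Cluster Moves**
>
> **Input:** a graph $G$ and a function $f$ local on $G$
>
> **Input:** a ladder $0\le\beta_0<\dots<\beta_{\kappa-1}$
>
> **Input:** two rows of states $X_0,\dots,X_{\kappa-1}$ and $Y_0,\dots,Y_{\kappa-1}$
>
> **Repeat** one of the following, each with probability $1/3$. All choices are uniform.
>
> 1. *Update.* Choose a row and a rung $i$. Apply a Metropolis update at $\beta_i$ to that state.
> 2. *Exchange.* Choose a row and $i<\kappa-1$, if there is one. Swap the states $x$ at rung $i$ and $x'$ at rung $i+1$ with probability $\min\{1,e^{-(\beta_{i+1}-\beta_i)(f(x)-f(x'))}\}$.
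> 3. *Cluster move.* Choose a rung $i$ and a vertex $v$. If $v$ lies in a cluster $C$ of $(X_i,Y_i)$, replace this pair by $(X_i^C,Y_i^C)$.

Let $\pi_\beta\propto e^{-\beta f}$ and $\Pi=\bigotimes_i(\pi_{\beta_i}\otimes\pi_{\beta_i})$. Each elementary move is an involution $\tau$ of the joint state $\omega$. It is proposed with probability at least $1/(6\kappa n)$, independently of $\omega$, and accepted with probability $\min\{1,\Pi(\tau\omega)/\Pi(\omega)\}$. For cluster moves this ratio is $1$, by (2). The chain is irreducible and reversible with respect to $\Pi$.

For all algorithms, the *runtime* $T$ is the number of replicas plus the number of iterations until some replica is optimal. The first term accounts for evaluating the initial states.

## 4 Runtime Analysis

### 4.1 Tempering without Cluster Moves

A random QUBO contains many pairs of variables that resemble those of RuggedLandscape. No choice of temperatures resolves all of them efficiently.

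**Theorem 3.** *Let $f$ be the random QUBO of Definition 2, and let $\varepsilon=n^{-1/(2d+2)}$. With probability $1-e^{-\Omega(1/\varepsilon)}$ over $f$, every thermal algorithm satisfies $\Pr(T\le t)\le t\,e^{-\Omega(1/\varepsilon)}$ for all $t\ge1$.*

*Proof.* Greedily choose an induced matching with at least $n/(4d^2)$ edges. Call one of its edges $uv$ *special* if
$$c_u,c_v\in(\tfrac14,\tfrac14+\varepsilon],\qquad q_{uv}\in[-\tfrac12,-\tfrac12+\varepsilon],$$
and all other couplings at $u$ or $v$ lie in $[0,\varepsilon]$. These events are independent, and each has probability $\Omega(\varepsilon^{2d+1})$. By a Chernoff bound, there are $m=\Omega(1/\varepsilon)$ special edges with probability $1-e^{-\Omega(1/\varepsilon)}$.

Put $\Delta=(d+1)\varepsilon$, which is at most $1/8$ for large $n$. Whatever the other bits are, the unique best value of a special pair is $00$. A flip out of $00$ or $11$ raises $f$ by an amount in $[\frac14-\Delta,\frac14+\Delta]$. Flips out of $01$ or $10$ are therefore always accepted.

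Define
$$\Psi(x)=\prod_{uv\text{ special}}\Bigl(1-\frac{x_u+x_v}{4}\Bigr).$$
This equals $1$ at an optimum and has mean $(3/4)^m$ under the uniform distribution.

Suppose $x$ has $n_0$ special pairs equal to $00$ and $n_2$ equal to $11$. The two flips of a mixed pair multiply $\Psi$ by $4/3$ and $2/3$, so they cancel in expectation. An update at $\beta$ thus increases $\Psi$ in expectation by at most
$$\frac{\Psi(x)}{n}\Bigl(n_2e^{-\beta(1/4-\Delta)}-\frac{n_0}{2}e^{-\beta(1/4+\Delta)}\Bigr).$$

If $\beta>1/(3\Delta)$, this is at most $e^{-1/(24\Delta)}$. If $n_2>n_0/4$, then $n_0<4m/5$, and it is at most $\Psi(x)\le(3/4)^{m/5}$. In the remaining case it is nonpositive, since $e^{2\beta\Delta}\le2$.

Hence each replica and each iteration contributes at most $e^{-\Omega(1/\varepsilon)}$ to the expected sum of $\Psi$ over all replicas. Stop the process when an optimum is found and apply Markov's inequality. ∎

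### 4.2 A Lower Bound with Cluster Moves

For a rooted tree, count the connected sets that contain the root. Let $R(G)$ be the largest such count over all rooted trees that are subgraphs of $G$.

**Lemma 1.** *Every graph satisfies $N(G)\le2n^3R(G)^{11}$.*

*Proof.* Write $R=R(G)$. It suffices to show $N(H)\le n^2+R^{11}$ for each component $H$, and we may assume that $H$ has at least three vertices. Let $\ell$ be the largest number of leaves in a spanning tree of $H$. Rooting such a tree at an inner vertex gives $2^\ell\le R$.

Let $B$ be the set of vertices of degree other than two, or a single vertex if $H$ is a cycle. By Theorem 2, $|B|\le4\ell$. The components of $H-B$ are paths, which we call *threads*. In a spanning tree, each thread either contains a leaf or joins two vertices of $B$, and fewer than $|B|$ threads do the latter. So there are at most $5\ell$ threads.

At most $n^2$ connected sets avoid $B$. For any other connected set $S$, define its *core* as the union of $S\cap B$ and the threads contained in $S$. The core is connected, and there are at most $2^{9\ell}\le R^9$ possible cores.

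Fix a core. Each remaining thread $J$ adjacent to it meets $S$ in a prefix and a suffix, and all other remaining threads avoid $S$. So at most $\prod_J(|J|+1)^2$ sets have this core. Take a spanning tree of the core, rooted anywhere, and attach each such $J$ by one end. This tree shows that $\prod_J(|J|+1)\le R$. ∎

**Theorem 4.** *Every graph $G$ carries a QUBO with integer coefficients and range at most $n^2$ such that, for every ladder, Algorithm 1 has expected runtime $\Omega(N(G)^{1/14})$ from some initial state.*

*Proof.* Let $\Gamma$ be a tree attaining $R=R(G)$, with root $r$ and parent map $p$. Define
$$f(x)=x_r+(n+1)\sum_{v\in\Gamma\setminus\{r\}}x_v(1-x_{p(v)})+(n+1)\sum_{v\notin\Gamma}x_v.$$
The unique optimum is $0$. There are $R$ states with $x_r=1$ and value $1$. All remaining states have value at least $n+1$.

Let $Z_b(\beta)=\sum_{x:\,x_r=b}e^{-\beta f(x)}$ and $Z=Z_0+Z_1$. Then $Z_1(\beta)\ge Re^{-\beta}$ and $Z_0(1)\le2$.

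Call a rung *cold* if $\beta_i>1$ and *hot* otherwise. Let $\mathcal A$ be the set of joint states in which every cold replica has $x_r=1$. Start from $\Pi(\cdot\mid\mathcal A)$, and consider the chain that rejects all moves leaving $\mathcal A$. Each of its moves preserves this distribution. We bound the probability that a given move would have left $\mathcal A$.

A cluster move cannot do so, because two cold replicas agree at $r$. A flip of $r$ at $\beta>1$ is accepted with probability
$$\frac{\sum_{x:\,x_r=1}\min\{e^{-\beta f(x)},e^{-\beta f(x^r)}\}}{Z_1(\beta)}\le\frac{e^{-\beta}+2^ne^{-\beta(n+1)}}{Re^{-\beta}}\le\frac2R.$$

The remaining case is an exchange between adjacent inverse temperatures $\alpha\le1<\beta$ in which the hot state has $x_r=0$. Put $s=1-\alpha$. Using $\min\{1,u\}\le u^{s/(\beta-\alpha)}$, its probability is at most
$$\frac{Z_0(1)}{Z(\alpha)}\cdot\frac{Z_1(\beta-s)}{Z_1(\beta)}\le\frac{Z_0(1)}{Z(\alpha)}\cdot\frac{Z_1(\alpha)}{Z_1(1)}\le\frac{2e}{R}.$$
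The first inequality holds because $\ln Z_1$ is convex.

Within $\mathcal A$, only a hot replica can be optimal, and each is optimal with probability at most $1/Z(1)\le e/R$. An iteration changes at most two replicas. A union bound therefore gives $\Pr(T\le t)\le4et/R$. Hence some initial state has $\mathrm E[T]=\Omega(R)$.

If instead all replicas start at the all-ones state, each coordinate needs at least one Metropolis update, so $T\ge n$. By Lemma 1, $\max\{n,R\}=\Omega(N(G)^{1/14})$. ∎

### 4.3 An Upper Bound with Cluster Moves

We now state our main result.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $f$ be local on $G$, $W$-bounded and $M$-thin. Put $L=\lceil W\ln(8nM)\rceil$, and let $K\ge(nML)^c$ be an integer. Then Algorithm 1 with the ladder*
$$\beta_i=\frac{i}{KW},\qquad i=0,\dots,LK,$$
*has expected runtime $O(K^5)$ from every initial state.*

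Relabeling the two values of a bit commutes with the algorithm. We may therefore assume that $0$ is an optimum and $f(0)=0$. Every forced variable then prefers the value $0$. Fix $F$ and the islands as in Definition 1.

Put $Q=nML$. We write $a\lesssim b$ if $a\le Q^{c'}b$ for an absolute constant $c'$. This notation never hides a dependence on $K$.

The first lemma reduces the joint process to a sequence of single-replica distributions.

**Lemma 2.** *Run the algorithm in continuous time, as in Theorem 1, from any state. There are a time $s\le K^5$, a function $Z$ of the joint state at time $s$, and a number $\delta\lesssim K^{-1/4}$ such that the following holds. The conditional laws $\nu_j$ of $X_{jK}$ at time $s$ given $Z$, for $0\le j\le L$, are positive. With probability at least $3/4$ over $Z$, they satisfy:*

- **(C1)** *$\|\nu_0-\mathrm{uniform}\|\le\delta$.*
- **(C2)** *$\|\nu_{j+1}-\theta\nu_j\|\le\delta$ for all $j<L$.*
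- **(C3)** *$\operatorname{dep}_{\nu_j}(U)\le\delta$ for all $j$ and all connected subsets $U$ of islands.*
- **(C4)** *$\sum_{x:\,x_v=1}\bigl(\nu_j(x)-e^{-j/W}\nu_j(x^v)\bigr)_+\le\delta$ for all $j$ and all $v\in F$.*

*Proof.* **Elementary moves.** We have $\kappa\lesssim K$ and $\ln(1/\min\Pi)\le2\kappa(n+L)$. Apply Theorem 1 with $t=K^5$ to obtain $s$ and $\rho$. The law $\mu_s$ is positive because $s>0$. For each elementary move $\tau$,
$$\sum_\omega\min\{\Pi(\omega),\Pi(\tau\omega)\}\Bigl(\sqrt{\rho(\omega)}-\sqrt{\rho(\tau\omega)}\Bigr)^2\lesssim K^{-3}.$$
The same sum with a plus sign inside the square is at most $4$. By Cauchy–Schwarz,
$$\sum_\omega\min\{\Pi(\omega),\Pi(\tau\omega)\}\,|\rho(\omega)-\rho(\tau\omega)|\lesssim K^{-3/2}. \tag{4}$$

**Composite moves.** For $U\subseteq V$, let $\Phi_U(x,y)$ exchange $x_U$ and $y_U$ if $x_{\partial U}=y_{\partial U}$, and do nothing otherwise. When the boundaries agree, every cluster lies inside $U$ or outside it. So $\Phi_U$ is the composition, over $v\in U$, of the following maps: apply the cluster move at $v$ if the boundaries agree and $v$ is the least vertex of a cluster. Cluster moves preserve the disagreement set. Each of these maps is therefore a $\Pi$-preserving involution that satisfies (4).

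Take rungs $a,b$ with $|a-b|\le K$. Move $Y_b$ to rung $a$ by adjacent swaps, apply $\Phi_U$ there, and undo the swaps. The resulting map $\tau^*$ applies $\Phi_U$ to $(X_a,Y_b)$ and fixes all other replicas.

Each swap changes $\Pi$ by a factor within $e^{\pm1/K}$. Every partial composition is thus a bijection that changes $\Pi$ by a factor within $e^{\pm2}$. Summing (4) over at most $2K+n$ steps gives
$$\sum_\omega\Pi(\omega)\,|\rho(\omega)-\rho(\tau^*\omega)|\lesssim K^{-1/2}. \tag{5}$$

**Conditioning.** For $1\le k<K$, let $Z_k=(Y_{jK+k})_{0\le j<L}$. The chain rule for mutual information gives
$$\sum_{k=1}^{K-1}\sum_{j=0}^{L}\mathrm I(X_{jK};Z_k\mid Z_1,\dots,Z_{k-1})\le(L+1)\,n\ln2.$$
Fix a $k$ whose inner sum is $\lesssim1/K$, and put $Z=(Z_1,\dots,Z_{k-1})$. Call a nonnegative function of $Z$ *small* if its expectation is $\lesssim K^{-1/2}$.

Fix $j<L$. Let $b=jK+k$, let $a\in\{jK,(j+1)K\}$, and put $t=\beta_a-\beta_b$. Let $m$ be the conditional law of $(X_a,Y_b)$, with marginals $\nu$ and $\chi$. By Pinsker's inequality, $\|m-\nu\otimes\chi\|$ is small.

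Write $(x',y')=\Phi_U(x,y)$. Since $f(x)+f(y)=f(x')+f(y')$, we have $\Pi(\omega)/\Pi(\tau^*\omega)=e^{t(f(y)-f(y'))}$. The map $\tau^*$ fixes $Z$. Summing out the other replicas in (5) shows that
$$\sum_{x,y}\bigl|m(x,y)-m(x',y')\,e^{t(f(y)-f(y'))}\bigr|$$
is small. Multiply each term by $e^{-tf(y)}/\mathrm E_\chi[e^{-tf}]\le e$, and replace $m$ by $\nu\otimes\chi$. It follows that $\nu\otimes\theta_t\chi$ is invariant under $\Phi_U$ up to a small $\ell_1$ error.

**The four conditions.** Taking $U=V$ shows that $\|\nu-\theta_t\chi\|$ is small. The two choices of $a$ share the same $\chi$, and their values of $t$ differ by $1/W$. Hence $\|\nu_{j+1}-\theta\nu_j\|$ is small. It also follows that
$$\gamma=\|\nu\otimes\nu-(\nu\otimes\nu)\circ\Phi_U\|$$
is small for every $\nu\in\{\nu_0,\dots,\nu_L\}$ and every $U$.

For $\xi\in\{0,1\}^{\partial U}$, let $d_\xi\le2$ be the $\ell_1$ distance between $\nu(\cdot\mid\xi)$ and the product of its marginals on $U$ and $V\setminus U$. Restrict to pairs that both have boundary $\xi$, and take the first marginal. This gives $\sum_\xi\nu(\xi)^2d_\xi\le\gamma$. By Cauchy–Schwarz,
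$$\operatorname{dep}_\nu(U)=\sum_\xi\nu(\xi)\,d_\xi\le\bigl(2^{|\partial U|+1}\gamma\bigr)^{1/2}.$$
For a connected subset $U$ of an island, $2^{|\partial U|}\le M^2$. So $\operatorname{dep}_\nu(U)$ has expectation $\lesssim K^{-1/4}$.

Next apply (4) to the flip of $v$ in $X_{jK}$, and sum out the replicas that are not part of $Z$. With $\pi=\pi_{j/W}$, the quantity
$$\sum_x\min\{\pi(x),\pi(x^v)\}\left|\frac{\nu_j(x)}{\pi(x)}-\frac{\nu_j(x^v)}{\pi(x^v)}\right|$$
is small. For $v\in F$ it bounds the sum in (C4), because $\pi(x)\le e^{-j/W}\pi(x^v)$ when $x_v=1$. For $j=0$ it shows that averaging $\nu_0$ over any one bit changes it by a small amount. Averaging is an $\ell_1$ contraction, so averaging over all bits in turn shows that the distance in (C1) is small.

There are $\lesssim1$ quantities in (C1)–(C4), each with expectation $\lesssim K^{-1/4}$. Markov's inequality for their sum completes the proof. ∎

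Condition (C2) alone allows the error to grow exponentially in $L$. To prevent this, we use (C3) to assign stable weights to all states, including those whose probability is far below $\delta$.

For the next two lemmas, let $H$ be a connected graph on a set $I$ of at most $n$ vertices, with $N(H)<M$. Boundaries and clusters refer to $H$. For a positive distribution $\nu$ on $\{0,1\}^I$ and a state $y$, define the *surrogate*
$$g^\nu_y(y^D)=\nu(y)\prod_{C\text{ cluster of }D}a_C,\qquad a_C=\frac{\nu(y^C)}{\nu(y)}.$$
If $\ln\nu$ is local, then $g_y^\nu=\nu$ by (2). For a positive function $g$, write $\hat g=g/\max g$.

Let $\mathcal D$ consist of the empty set and all intersections of two connected sets. It contains every connected set, and $|\mathcal D|\le M^2$. Say that $\nu'$ is *$\varepsilon$-close to $\nu$ at $y$* if
$$|\nu'(y^D)-\nu(y^D)|\le\varepsilon\,\nu(y)\qquad\text{for all }D\in\mathcal D.$$

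We need three observations, for $\varepsilon\le1/(4n)$. First, Markov's inequality gives
$$\Pr_{y\sim\nu}(\nu'\text{ is not }\varepsilon\text{-close to }\nu\text{ at }y)\le M^2\|\nu-\nu'\|/\varepsilon. \tag{6}$$
Second, closeness implies that $b_C=\nu'(y^C)/\nu'(y)$ satisfies
$$|b_C-a_C|\le2\varepsilon(1+a_C). \tag{7}$$
Third, for any $D\subseteq I$ and any numbers $b_C$ satisfying (7), the products over the clusters of $D$ obey
$$\nu(y)\,\Bigl|\prod_Cb_C-\prod_Ca_C\Bigr|\le8n\varepsilon\max g_y^\nu. \tag{8}$$

To see (8), expand $\prod_C(a_C+(b_C-a_C))$. A term with $k$ error factors is at most $(2\varepsilon)^k$ times a sum of $2^k$ subproducts of the $a_C$. Each subproduct, multiplied by $\nu(y)$, is a value of $g_y^\nu$. So the left side is at most $((1+4\varepsilon)^n-1)\max g_y^\nu$, which gives (8).

By (3) and (8), closeness at $y$ implies $\|\hat g_y^{\nu'}-\hat g_y^\nu\|_\infty\le16n\varepsilon$. The key fact is that the surrogate hardly depends on its center $y$. In both lemmas below, we may assume that $\varepsilon$ is smaller than any fixed power of $1/Q$, since otherwise the claims are trivial.

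**Lemma 3.** *Let $\nu$ be positive, with $\operatorname{dep}_\nu(U)\le\varepsilon^3$ for every connected set $U$. There are a positive function $w$ with maximum $1$ and a set of typical states, whose complement has mass $\lesssim\varepsilon$, such that $\|w-\hat g_y^\nu\|_\infty\lesssim\varepsilon$ for every typical $y$.*

*Proof.* **Search orders.** Fix a root $r\in I$. A *search order* is an ordering of $I$ that starts with $r$ and whose nonempty prefixes are all connected. Suppose $v$ follows the prefix $A$, and let $U$ be the component of $H-A$ containing $v$. Define
$$\varphi_{A,v}(x)=\nu(x_v\mid x_{\partial U}).$$
Since $\partial U\subseteq A$, marginalizing the hypothesis gives
$$\sum_{x_{A\cup\{v\}}}\bigl|\nu(x_{A\cup\{v\}})-\nu(x_A)\,\varphi_{A,v}(x)\bigr|\le\varepsilon^3. \tag{9}$$

For a search order $o$, let $\nu^o$ be the product of its factors $\varphi_{A,v}$. This is a positive distribution, and telescoping (9) gives $\|\nu^o-\nu\|\le n\varepsilon^3$. Define
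$$\nu^{\min}(x)=\min_o\nu^o(x),\qquad w=\frac{\nu^{\min}}{\max\nu^{\min}}.$$

Call $x$ *good* if $|\varphi_{A,v}(x)/\nu(x_v\mid x_A)-1|\le\varepsilon$ for all pairs $(A,v)$. There may be exponentially many orders, but there are at most $nM$ such pairs. By (9), the states that are not good have mass at most $nM\varepsilon^2$. For good $x$, the ratio $\nu^o(x)/\nu(x)$ is within $e^{\pm2n\varepsilon}$ for every $o$.

**Adapted orders.** For $D\subseteq I$, build a search order $o(D)$ as follows. Given the current prefix $A$, let $v$ be the least vertex of $\partial A$, or $r$ if $A=\emptyset$. If $v\notin D$, append $v$. Otherwise $v$ lies in a cluster $C$ of $D$, and we append a *block*. The block lists $C$ in breadth-first order from $v$, and then $\partial C\setminus A$, with ties broken by a fixed rule.

Between these steps, each cluster is either disjoint from the prefix or contained in it together with its boundary. So factors before the block of $C$ do not depend on $x_C$. Neither do factors after it, because $C$ then has no neighbor outside the prefix. Consequently, for every $y$,
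$$\nu^{o(D)}(y^D)=\nu^{o(D)}(y)\prod_{C\text{ cluster of }D}b_C,\qquad b_C=\frac{\nu^{o(D)}(y^C)}{\nu^{o(D)}(y)}. \tag{10}$$

For fixed $y$, the number $b_C$ depends only on $C$ and on the prefix $A$ preceding its block. Let $\mathcal O$ contain one adapted order for each pair $(A,C)$ that can occur, together with $o(D)$ for every $D\in\mathcal D$. Then $|\mathcal O|\le2M^2$.

**Typical states.** Call $y$ *typical* if both of the following hold:

1. For every $o\in\mathcal O$, the distribution $\nu^o$ is $\varepsilon$-close to $\nu$ at $y$.
2. For every $D\in\mathcal D$ with $\nu(y^D)\ge\varepsilon\nu(y)$, the state $y^D$ is good.

By (6), the first property fails with probability at most $2nM^4\varepsilon^2$. For each $D$, the states violating the second have mass at most $nM\varepsilon^2/\varepsilon$. So the atypical states have mass $\lesssim\varepsilon$.

Fix a typical $y$, and write $g=g_y^\nu$ and $g^*=\max g$. The state $y$ is good, by the second property with $D=\emptyset$. By the first property, every number $b_C$ in (10) satisfies (7). Hence (8) gives
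$$|\nu^{o(D)}(y^D)-g(y^D)|\lesssim\varepsilon g^*\qquad\text{for all }D\subseteq I. \tag{11}$$

We claim that $|\nu^{\min}(z)-g(z)|\lesssim\varepsilon g^*$ for every $z=y^D$. By (3), this proves the lemma. The upper bound on $\nu^{\min}(z)$ follows from (11), and the lower bound is trivial if $g(z)<16n\varepsilon g^*$. So assume that $g(z)\ge16n\varepsilon g^*$. By (11), it suffices to show that all values $\nu^o(z)$ agree up to a factor $e^{4n^2\varepsilon}$.

**Changing the order.** Any two search orders are joined, through search orders, by at most $n^2/2$ adjacent transpositions. To see this, repeatedly move the next vertex of the target order forward until it follows the common prefix.

Consider a transposition of $u,v\in\partial A$ after a nonempty prefix $A$. It multiplies $\nu^o$ by
$$\Lambda=\frac{\varphi_{A,v}\,\varphi_{A\cup\{v\},u}}{\varphi_{A,u}\,\varphi_{A\cup\{u\},v}}.$$
If $u$ and $v$ lie in different components of $H-A$, then $\Lambda=1$. Otherwise they lie in one component $U$, and $\Lambda(x)$ depends only on the bits in $B=\partial U\cup\{u,v\}$.

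For good $x$, both numerator and denominator are within a factor $e^{\pm4\varepsilon}$ of $\nu(x_u,x_v\mid x_A)$. So $\Lambda(x)$ is within $e^{\pm8\varepsilon}$. It remains to find a good state that agrees with $z$ on $B$.

Let $D'$ be the union of the clusters of $D$ that meet $B$. Then $y^{D'}$ agrees with $z$ on $B$. Both $U$ and $I\setminus U$ are connected, the latter because every other component of $H-A$ is adjacent to $A$. Each vertex of $B$ lies in one of these two sets and is adjacent to the other. Thus $D'\cup U$ and $D'\cup(I\setminus U)$ are connected. Their intersection is $D'$, so $D'\in\mathcal D$.

The product of the $a_C$ over any subfamily of the clusters of $D$ is at least $16n\varepsilon$. Otherwise, removing that subfamily from $D$ would give a value of $g$ above $g^*$. In particular, each $a_C\ge16n\varepsilon$, so (7) implies $b_C\ge(1-\frac1{4n})a_C$. Applying (10) to $D'$ and using the first property gives
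$$\nu(y^{D'})\ge\nu^{o(D')}(y^{D'})-\varepsilon\nu(y)\ge\bigl((1-\varepsilon)\cdot\tfrac34\cdot16n\varepsilon-\varepsilon\bigr)\nu(y)\ge\varepsilon\nu(y).$$
By the second property, $y^{D'}$ is good. ∎

We can now follow these weights along the ladder.

**Lemma 4.** *Let $h$ be local on $H$ and $W$-bounded, with $h(0)=0=\min h$. Let $\lambda_0,\dots,\lambda_L$ be positive distributions that satisfy (C1)–(C3) with error $\varepsilon^3$, for tilts by $h$ and all connected sets of $H$. Then $\lambda_L(h>0)-Me^{-L/W}\lesssim\varepsilon$.*

*Proof.* Let $w_j$ be the function that Lemma 3 assigns to $\lambda_j$. Let $w_j^+$ be $w_je^{-h/W}$, rescaled to have maximum $1$.

Choose $y$ that is typical for both $\lambda_j$ and $\lambda_{j+1}$, and at which $\theta\lambda_j$ is $\varepsilon$-close to $\lambda_{j+1}$. Such a state exists, because each requirement fails with probability $\lesssim\varepsilon$ under $\lambda_{j+1}$. Here we use (6) and the bound $\lambda_{j+1}(\mathcal E)\le e\lambda_j(\mathcal E)+\varepsilon^3$, valid for every event $\mathcal E$.

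By (2), the surrogate $g_y^{\theta\lambda_j}$ is exactly proportional to $g_y^{\lambda_j}e^{-h/W}$. Since $e^{-h/W}$ takes values in $[1/e,1]$, Lemma 3, (3) and (8) give $\|w_{j+1}-w_j^+\|_\infty\lesssim\varepsilon$. The uniform distribution has constant surrogates, so the same argument gives $\|w_0-1\|_\infty\lesssim\varepsilon$.

Hence there is $\eta\lesssim\varepsilon$ such that
$$\|w_0-1\|_\infty\le\eta,\qquad\|w_{j+1}-w_j^+\|_\infty\le\eta,\qquad\|\hat g_y^{\lambda_L}-w_L\|_\infty\le\eta$$
for all $j<L$ and all $y$ typical for $\lambda_L$. We may assume that $(L+2)\eta\le1/2$.

Since $h\ge0=h(0)$, we have $w_j^+(0)\ge w_j(0)$. All the functions above are therefore at least $1/2$ at $0$.

Fix $z$ with $h(z)>0$, so that $h(z)\ge1$. Follow the ratio of the values at $z$ and at $0$ through this sequence of functions. Each passage from $w_j$ to $w_j^+$ multiplies the ratio by at most $e^{-1/W}$. Each of the $L+2$ approximations changes it by at most $6\eta$. Thus every $y$ typical for $\lambda_L$ satisfies
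$$\frac{g_y^{\lambda_L}(z)}{g_y^{\lambda_L}(0)}\le\zeta:=e^{-L/W}+6(L+2)\eta.$$

If such a $y$ has $h(y)>0$, then by (2) some cluster $C$ of $(y,0)$ has $h(0^C)>0$. For $z=0^C$, the ratio above equals $\lambda_L(y)/\lambda_L(y^C)$. Summing $\lambda_L(y)\le\zeta\lambda_L(y^C)$ over these pairs $(y,C)$ shows that the typical non-optimal states have mass at most $M\zeta$. The atypical states have mass $\lesssim\varepsilon$. ∎

*Proof of Theorem 5.* Fix a value of $Z$ for which (C1)–(C4) hold. By choosing $c$ large, we can make $\delta$ smaller than any fixed power of $1/Q$.

Fix an island $I$, and let $\mathcal E$ be the event $x_{\partial I}=0$. If $v\in F$ and an event $\mathcal E'$ does not depend on $x_v$, then (C4) gives
$$\nu_j(\mathcal E',\,x_v=0)\ge\frac{\nu_j(\mathcal E')-\delta}{2}.$$
Iterating over $\partial I\subseteq F$ yields $\nu_j(\mathcal E)\ge2^{-|\partial I|}-\delta\ge1/(2M)$.

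Let $\lambda_j$ be the law of $x_I$ under $\nu_j(\cdot\mid\mathcal E)$, and let $h_I(x_I)=f(x_I,0)$. We check that the $\lambda_j$ satisfy (C1)–(C3) on $G[I]$ with error $\lesssim\delta$. Condition (C1) follows from (3).

For (C3), let $U\subseteq I$ be connected. Restrict the sum defining $\operatorname{dep}_{\nu_j}(U)$ to $\mathcal E$, and sum out the bits outside $I\cup\partial I$. This puts $\lambda_j$ within $2M\delta$ of a distribution $\lambda_j(x_{I\setminus U})\,k(x_U\mid x_{I\cap\partial U})$, for some stochastic kernel $k$. Marginalizing once more shows that replacing $k$ by the corresponding conditional law of $\lambda_j$ at most doubles the error.

For (C2), conditioning on $\mathcal E$ commutes with tilting. By (3), $\nu_{j+1}(\cdot\mid\mathcal E)$ is within $4M\delta$ of $\theta(\nu_j(\cdot\mid\mathcal E))$. By (C3) with $U=I$, the law $\nu_j(\cdot\mid\mathcal E)$ is within $2M\delta$ of the product of $\lambda_j$ and a law on the other bits. On $\mathcal E$, the function $f$ equals $h_I(x_I)$ plus a function of the other bits. So the tilt of this product has as its marginal on $I$ the tilt of $\lambda_j$ by $h_I$. As $\theta$ is $6$-Lipschitz, (C2) follows.

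Lemma 4 therefore applies to every island. If $x_F=0$, then $f(x)=\sum_Ih_I(x_I)$. Also, (C4) gives $\nu_L(x_v=1)\le e^{-L/W}+\delta$ for each $v\in F$. A union bound over the at most $n$ islands and variables of $F$ gives
$$\nu_L(f>0)-nMe^{-L/W}\lesssim\delta^{1/3}.$$
We have $nMe^{-L/W}\le1/8$, so $\nu_L(f>0)\le1/4$ when $c$ is large enough.

Hence $X_{LK}$ is optimal at time $s\le K^5$ with probability at least $(3/4)^2>1/2$. This holds from every initial state, so the expected hitting time in continuous time is at most $2K^5$. The waiting times have mean one and are independent of the moves, so the same bound holds for the expected number of iterations. Adding the $2\kappa=O(K^2)$ initial evaluations completes the proof. ∎

### 4.4 Consequences

Let $T^*(G)$ be the infimum, over ladders, of the worst expected runtime of Algorithm 1. The worst case is over all initial states and all QUBOs on $G$ with integer coefficients and range at most $n^2$.

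**Corollary 1.** *There is an absolute constant $c$ such that every graph $G$ on at least two vertices satisfies*
$$\Omega\bigl(N(G)^{1/14}\bigr)\le T^*(G)\le N(G)^c.$$
*In particular, $T^*$ is polynomially bounded on a class of graphs if and only if the graphs in the class have polynomially many connected sets.*

*Proof.* Combine Theorem 4 with Theorem 5 for $W=n^2$ and $M=N(G)+1$. ∎

The polynomial cases include paths, cycles, subdivisions of any fixed graph, and graphs with components of size $O(\log n)$. Stars already require exponential time. Rescaling in Theorem 5 also gives a bound polynomial in $n$ and $\delta_G/(\delta_G-\delta_L)$ for RuggedLandscape with barrier parameters $\delta_L<\delta_G$.

Forced variables extend the upper bound to lattices and expanders, where $N(G)$ is exponential.

**Corollary 2.** *Let $f$ be the random QUBO of Definition 2, with $\sigma\ge2ed(d+1)$. With probability $1-O(1/n)$ over $f$, both of the following hold.*

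1. *Algorithm 1, with a ladder depending only on $n$, $d$ and $\sigma$, has expected runtime $n^{O(d)}$ from every initial state.*
2. *Every thermal algorithm has runtime $\exp(\Omega(n^{1/(2d+2)}))$ with probability $1-o(1)$.*

*Proof.* The second statement follows from Theorem 3.

For the first, let $F=\{v:|c_v|\ge d+1\}$. These variables are forced. Each vertex lies outside $F$ independently with probability at most $1/(2ed)$. A graph of maximum degree at most $d$ has at most $n(ed)^s$ connected sets of size $s$. Take $s=\lceil2\log_2n\rceil$. With probability at least $1-1/n$, every island has fewer than $s$ vertices, and so $f$ is $2^{ds}$-thin.

We bound the optimality gap by the standard isolation argument [Mulmuley *et al.*, 1987]. For each $v$, the difference $\min_{x_v=1}f-\min_{x_v=0}f$ equals $c_v$ plus a quantity independent of $c_v$. With probability at least $1-1/n$, all these differences have absolute value at least $n^{-2}$. Every non-optimal state then has value at least $\min f+n^{-2}$.

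So $n^2f$ is $W$-bounded for $W=(\sigma+d)n^3$. Apply Theorem 5 to $n^2f$, and multiply the resulting inverse temperatures by $n^2$. ∎

## 5 Conclusions

For polynomially bounded integer coefficients and a suitable ladder, the worst-case runtime of parallel tempering with cluster moves is polynomially equivalent to the number of connected induced subgraphs of the interaction graph. On random bounded-degree instances with strong linear terms, the algorithm runs in polynomial time, while no choice of temperatures makes uniformly initialized Metropolis updates efficient.

The analysis gives each operation a distinct role. Updates at the hottest rung supply uniformly random states. Exchanges shift weight toward lower energy from one rung to the next. Cluster moves enforce conditional independence, so the weight of an optimum is determined by polynomially many local ratios, even while the optimum itself is exponentially rare.

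Several questions remain open. Our ladders are much finer than those used in practice, and the upper bound is polynomial in $W$ rather than in $\log W$. Theorem 4 uses an adversarial initial state, and a uniform start may lead to a different graph parameter. It would also be interesting to find the corresponding parameter for the asymmetric migration of Paixão *et al.*, which neither of our lower bounds covers.

## References

[Aramon *et al.*, 2019] M. Aramon, G. Rosenberg, E. Valiante, T. Miyazawa, H. Tamura, and H. G. Katzgraber. Physics-inspired optimization for quadratic unconstrained problems using a digital annealer. *Frontiers in Physics*, 7, 2019.

[Bankevich and Karpov, 2011] A. V. Bankevich and D. V. Karpov. Bounds of a number of leaves of spanning trees. arXiv:1111.3266, 2011.

[Bhatnagar and Randall, 2004] N. Bhatnagar and D. Randall. Torpid mixing of simulated tempering on the Potts model. In *Proceedings of SODA*, 2004.

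[Cain *et al.*, 2023] M. Cain, S. Chattopadhyay, J.-G. Liu, R. Samajdar, H. Pichler, and M. D. Lukin. Quantum speedup for combinatorial optimization with flat energy landscapes. arXiv:2306.13123, 2023.

[Caputo and Sinclair, 2023] P. Caputo and A. Sinclair. Nonlinear dynamics for the Ising model. arXiv:2305.18788, 2023.

[Geyer, 1991] C. J. Geyer. Markov chain Monte Carlo maximum likelihood. In *Proceedings of the 23rd Symposium on the Interface*, pages 156–163, 1991.

[Houdayer, 2001] J. Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 22:479–484, 2001.

[Lee and Shen, 2023] H. Lee and Z. Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303, 2023.

[Liu *et al.*, 2024] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

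[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[Mulmuley *et al.*, 1987] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[Paixão *et al.*] T. Paixão, J. Pérez Heredia, D. Sudholt, and A. M. Sutton. A first runtime analysis of parallel tempering in quadratic optimization.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[Son, 2026] S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.

[Sudholt, 2005] D. Sudholt. Crossover is provably essential for the Ising model on trees. In *Proceedings of GECCO*, 2005.

[Swendsen and Wang, 1986] R. H. Swendsen and J.-S. Wang. Replica Monte Carlo simulation of spin-glasses. *Physical Review Letters*, 57(21):2607–2609, 1986.

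[Tasseff *et al.*, 2022] B. Tasseff, T. Albash, Z. Morrell, M. Vuffray, A. Y. Lokhov, S. Misra, and C. Coffrin. On the emerging potential of quantum annealing hardware for combinatorial optimization. arXiv:2210.04291, 2022.

[Tinós *et al.*, 2015] R. Tinós, D. Whitley, and F. Chicano. Partition crossover for pseudo-Boolean optimization. In *Proceedings of FOGA*, pages 137–149, 2015.

[Wegener, 2005] I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. In *Proceedings of ICALP*, pages 589–601, 2005.

[Woodard *et al.*, 2009a] D. B. Woodard, S. C. Schmidler, and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Annals of Applied Probability*, 19(2):617–640, 2009.

[Woodard *et al.*, 2009b] D. B. Woodard, S. C. Schmidler, and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 14:780–804, 2009.

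[Zhu *et al.*, 2015] Z. Zhu, A. J. Ochoa, and H. G. Katzgraber. Efficient cluster algorithm for spin glasses in any space dimension. *Physical Review Letters*, 115:077201, 2015.

[Zhu *et al.*, 2020] Z. Zhu, C. Fang, and H. G. Katzgraber. borealis—A generalized global update algorithm for Boolean optimization problems. *Optimization Letters*, 14(8):2495–2514, 2020.
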